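# A Short Proof of Consistency for Neural Maximum Moment Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal inference identifies causal effects under unmeasured confounding through a bridge function, which solves a conditional moment equation. Neural Maximum Moment Restriction (NMMR) estimates this function by minimizing a kernel-weighted U-statistic. Kompa, Bellamy, Kolokotrones, Robins and Beam established its consistency through a long sequence of Rademacher estimates for functions of two variables. We give a short proof. A difference-of-squares identity reduces the U-statistic to one ordinary empirical process, and two textbook inequalities then give their finite-sample bound with one of its two complexity terms removed. We also supply a missing argument for the $L^2$ conclusion of their theorem. That conclusion holds as stated, for a fixed hypothesis class, but we show that it can fail when the class grows with the sample size.

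## 1 Introduction

The effect of a treatment $A$ on an outcome $Y$ cannot generally be recovered by adjusting for covariates $X$ if some confounders are unobserved. Proximal inference [2] compensates with two proxies, $W$ and $Z$. Under suitable independence and completeness conditions, the mean potential outcome at treatment level $a$ equals $\mathbb E[h^*(a,W,X)]$, where the *bridge function* $h^*$ satisfies

$$\mathbb E[\,Y-h^*(A,W,X)\mid A,X,Z\,]=0. \tag{1}$$

Kompa et al. [1] estimate $h^*$ by minimizing a penalized U-statistic over a class $\mathcal H$, in practice a class of neural networks. Their main result, Theorem 1 of [1], bounds the error in a kernel metric by Rademacher complexities. It then concludes that the conditional mean of the estimator converges, both in that metric and in $L^2$.

This paper makes three contributions.

- We derive the finite-sample bound from one algebraic identity, the ordinary symmetrization inequality, and a single use of McDiarmid's inequality.
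- The resulting bound is smaller than the original. It also does not need the condition $\mathcal H=-\mathcal H$ used in the original proof.
- We prove the $L^2$ conclusion under the theorem's own hypotheses. In [1] it is inferred from strict positive definiteness of the kernel alone, and we show by example that this does not suffice.

No lemma of [1] is used.

## 2 Background: Proximal Inference and NMMR

Write $\Xi=(A,W,X,Y,Z)\sim P$ and $V=(A,X,Z)\sim P_V$, with lowercase letters for their values. A function of some of the coordinates is treated as a function of $\xi$. The data $\Xi_1,\dots,\Xi_n$, $n\ge2$, are independent copies of $\Xi$, and $P_m$ is the empirical measure of $m$ such copies. We write $Qg=\int g\,dQ$ for a measure $Q$, and $Tg=\mathbb E[g(\Xi)\mid V]$.

Given a kernel $k$ and an independent copy $\Xi'$ of $\Xi$, set

$$\langle g,g'\rangle_k=\mathbb E[g(\Xi)\,g'(\Xi')\,k(V,V')],\qquad d_k^2(g,g')=\langle g-g',g-g'\rangle_k .$$

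For a function $h(a,w,x)$, define the residual and the pair loss by

$$r_h(\xi)=y-h(a,w,x),\qquad f_h(\xi,\xi')=r_h(\xi)\,r_h(\xi')\,k(v,v').$$

The risk and its unbiased estimate are

$$R_k(h)=\mathbb E f_h(\Xi,\Xi'),\qquad U_n(h)=\frac1{n(n-1)}\sum_{i\ne j}f_h(\Xi_i,\Xi_j).$$

Let $\tilde h$ minimize $R_k$ over $\mathcal H$. The NMMR estimator $\hat h_n$ minimizes $U_n(h)+\lambda\Lambda[h,\theta_h]$ over $\mathcal H$, where $\lambda=\lambda_n\ge0$ and the penalty $\Lambda$ may depend on the parameters $\theta_h$ of $h$. As in [1], minimizers are taken to exist, and minimizers and suprema are taken to be measurable.

**Assumption 1.** $|Y|\le M$, and $|h|\le M$ for all $h\in\mathcal H$. The kernel is measurable and symmetric with $|k|\le M_k$, and $0\le\Lambda\le M_\lambda$. An integrable $h^*$ satisfies (1).

This is the setting of [1], where the meaning of $M$ and the symmetry of $k$ are specified in Lemma 5. We put $B=M^2M_k$, so that $|f_h|\le4B$.

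**Assumption 2.** The kernel is integrally strictly positive definite: $\langle g,g\rangle_k>0$ for every nonzero $g\in L^2(P_V)$.

This is Assumption 5 of [1] without continuity, with the integral taken against $P_V$ as in the proof there. If that assumption is instead read against Lebesgue measure and $P_V$ has density $p$, applying it to $gp$ gives ours.

For independent uniform signs $\epsilon_i$, the Rademacher complexity of a class $\mathcal F$ is

$$\mathcal R_m(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_i\,g(\Xi_i).$$

With $k_v=k(\cdot,v)$, the classes and complexities in the theorem are

$$\mathcal F'_v=\{hk_v:h\in\mathcal H\},\qquad \mathcal F'=\bigcup_v\mathcal F'_v,\qquad \rho_m=\int\mathcal R_m(\mathcal F'_v)\,dP_V(v).$$

Clearly $0\le\rho_m\le\mathcal R_m(\mathcal F')$.

The proof of the theorem uses three textbook facts, in which $\mathcal F$ is any uniformly bounded class. The third is needed only for the $L^2$ conclusion.

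- **Symmetrization** [13, Lemma 26.2]. For either sign, $\mathbb E\sup_{g\in\mathcal F}\pm(P_m-P)g\le2\mathcal R_m(\mathcal F)$.
- **McDiarmid's inequality** [14]. Suppose $\Phi$ is a function of $n$ independent variables, and changing any one of them changes $\Phi$ by at most $c$. Then $\Phi\le\mathbb E\Phi+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.
- **Contraction** [13, Lemma 26.9]. $\mathcal R_m(\{|g|:g\in\mathcal F\})\le\mathcal R_m(\mathcal F)$.

## 3 Related Work

Muandet et al. [3] introduced the kernel maximum moment restriction. Zhang et al. [4] used it for instrumental variable regression, and Mastouri et al. [5] used it for proximal inference. Kallus et al. [6] analyzed more general minimax estimators of bridge functions.

Hoeffding [7] represented a U-statistic as an average of sums over disjoint pairs, and Clémençon et al. [8] applied this representation to risk minimization. Bozkurt et al. [9] recently used random pairings to analyze a different neural proximal estimator. This route is short, but it produces the complexity of a class of pair losses. Maurer and Pontil [10] gave a symmetrization theorem for nonlinear statistics, which produces a Gaussian average of the underlying class. Neither route directly gives a bound in terms of $\rho_m$.

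The closest argument to ours is that of Kompa et al. [1], and we know of no other proof of their theorem. They split the deviation of the U-statistic at $(P_n\otimes P)f_h$, condition on one observation, and eventually bound one residual by its range. We retain these three ideas. Our simplification is to express both halves of the split through the same process, and to remove the residual before any symmetrization.

Compactness is the classical way to pass from a weak criterion to norm consistency. It is assumed by Newey and Powell [11] and by Zhang et al. [4, Theorem 3], whereas we derive it from $\rho_m\to0$. The underlying principle, that bounded Glivenko–Cantelli classes are totally bounded, is also classical (see [12] for the general theory). We prove the weighted version that we need.

## 4 Our Method: A Difference of Squares

Let $Q_i$ be the point mass at $\Xi_i$, and let $Q_{-i}$ be the empirical measure of the other $n-1$ observations. Then

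$$R_k(h)-U_n(h)=\frac1n\sum_{i=1}^n\big[(P-Q_{-i})\otimes(P+Q_i)\big]f_h. \tag{2}$$

To check this, expand the product. The term $P\otimes P$ gives $R_k(h)$, and the terms $Q_{-i}\otimes Q_i$ average to $U_n(h)$. Both $Q_i$ and $Q_{-i}$ average to $P_n$, so the cross terms give $(P\otimes P_n-P_n\otimes P)f_h$. This is zero because $f_h$ is symmetric.

The two factors in (2) are independent. The first is an ordinary centered empirical measure, and the second is a positive measure with mean $2P$. We can therefore freeze the second argument of $f_h$, which turns one of the two residuals into a bounded scalar. Table 1 lists the steps that this saves.

**Table 1.** The two proofs of the finite-sample bound.

| Step | Kompa et al. [1] | This paper |
|---|---|---|
| Symmetrization | Two separate ghost-sample arguments for pair functions | The textbook inequality, for one process |
| Reduction to $\mathcal F'_v$ | A four-term expansion and Massart's lemma | The pointwise bound (6) |
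| Concentration | Two tails and a union bound | One tail |
| $\mathcal H=-\mathcal H$ | Used | Not used |
| Complexity term | $8M(\rho_{n-1}+\rho_n)$ | $8M\rho_{n-1}$ |

## 5 Consistency of NMMR

The following statement contains every assertion of Theorem 1 of [1].

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $h\in\mathcal H$, $d_k^2(h^*,h)=R_k(h)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$d_k^2(h^*,\hat h_n)\le d_k^2(h^*,\tilde h)+\lambda M_\lambda+8M\rho_{n-1}+16B\sqrt{\frac2n\log\frac1\delta}+\frac{8B}{\sqrt{n-1}}. \tag{3}$$

*In particular, on the same event,*

$$d_k^2(h^*,\hat h_n)\le d_k^2(h^*,\tilde h)+\lambda M_\lambda+8M(\rho_{n-1}+\rho_n)+16B\sqrt{\frac2n\log\frac2\delta}+10B\sqrt{\frac{2\log2}{n}}, \tag{4}$$

*and (4) remains true with $\mathcal R_m(\mathcal F')$ in place of each $\rho_m$.*

*(b) Under Assumption 2, $d_k$ is a metric on $L^2(P_V)$. If in addition the right side of any bound in (a) tends to zero as $n\to\infty$, then $d_k(Th^*,T\hat h_n)\to0$ in probability.*

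*(c) Under the hypotheses of (b), also $\|T\hat h_n-Th^*\|_2\to0$ in probability.*

The same proof covers the companion convergence results for V-statistics and for the bridge function itself [1, Corollary 8 and Theorem 2].

**Corollary 2.**

*(i) Suppose $k(v,v)\ge0$ for all $v$, and define $\hat h_n$ using $n^{-2}\sum_{i,j}f_h(\Xi_i,\Xi_j)$ in place of $U_n(h)$. Then Theorem 1 holds with $(4B+\lambda M_\lambda)/(n-1)$ added to each bound.*

*(ii) Suppose the hypotheses of Theorem 1(b) hold, and that $Tg=0$ implies $g=0$ almost surely for integrable $g(A,W,X)$. Then $\|\hat h_n-h^*\|_2\to0$ in probability.*

The proofs are in Appendix A. As in the statement of the original theorem, $\mathcal H$ is a single class that does not depend on $n$. The discussion following that theorem in [1] also considers networks that grow with $n$. Parts (a) and (b) hold for such classes with the same proof. Part (c) does not, as we show next.

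## 6 An Example with Growing Classes

Zhang et al. [4] point out that the quadratic form defining $U_n$ is indefinite. The example uses this to make the estimator prefer an oscillating function to the true bridge function.

**Proposition 3.** *There are a distribution, a Gaussian kernel, and finite nested classes $\mathcal H_n=-\mathcal H_n$ containing $h^*$ with the following properties. Assumptions 1 and 2 hold, and with $\lambda=0$ every bound in Theorem 1(a) tends to zero. Yet $\|T\hat h_n-Th^*\|_2=1$ with probability at least $1-1/(2n)$.*

In the example, $T$ is the identity on functions of $(A,W,X)$. The failure is therefore caused by the weakness of the kernel metric, and not by ill-posedness of (1). The construction is at the end of Appendix A.

## 7 Conclusion

The finite-sample guarantee for NMMR follows from identity (2) and standard facts about ordinary averages. The $L^2$ conclusion needs a separate compactness argument, and the vanishing of the Rademacher term already provides the compactness. That argument gives no rate. By Proposition 3, extending it to growing networks requires an additional hypothesis.

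## A Proofs

### A.1 The finite-sample bound

**Lemma 4.** *Under Assumption 1,*

$$\mathbb E\sup_{h\in\mathcal H}\{R_k(h)-U_n(h)\}\le8M\rho_{n-1}+\frac{8B}{\sqrt{n-1}}.$$

*Proof.* Put $D_i(\xi)=\sup_h(P-Q_{-i})f_h(\cdot,\xi)$. By (2), and because $\Xi_i$ is independent of $Q_{-i}$,

$$\mathbb E\sup_h\{R_k(h)-U_n(h)\}\le\frac1n\sum_{i=1}^n\mathbb E\big[PD_i+D_i(\Xi_i)\big]=2\int\mathbb E D_1(\xi)\,dP(\xi). \tag{5}$$

Fix $\xi$, with coordinates $y$ and $v$. Let $G(h)=(P-Q_{-1})(r_hk_v)$ and $G_0=G(\tilde h)$, so that $D_1(\xi)=\sup_h r_h(\xi)G(h)$. The scalar $r_h(\xi)$ lies in $[-(M-y),\,M+y]$, an interval containing zero. Writing $G(h)=G_0+(G(h)-G_0)$ gives

$$D_1(\xi)\le2M|G_0|+(M+y)\sup_h\{G(h)-G_0\}+(M-y)\sup_h\{G_0-G(h)\}, \tag{6}$$

since both suprema are nonnegative.

Now $G_0$ is a centered average of $n-1$ independent variables bounded by $2MM_k$. Its variance gives $\mathbb E|G_0|\le2MM_k/\sqrt{n-1}$. Also,

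$$G(h)-G_0=(Q_{-1}-P)(hk_v)-(Q_{-1}-P)(\tilde hk_v),$$

where the last term has mean zero and does not depend on $h$. By symmetrization, each supremum in (6) has mean at most $2\mathcal R_{n-1}(\mathcal F'_v)$. Hence

$$\mathbb E D_1(\xi)\le\frac{4B}{\sqrt{n-1}}+4M\,\mathcal R_{n-1}(\mathcal F'_v).$$

Substitute this into (5). ∎

**Proof of Theorem 1(a).** Conditioning on $(V,V')$ shows that $\langle g,g\rangle_k=\langle Tg,Tg\rangle_k$ for integrable $g$. By (1), $Tr_h=T(h^*-h)$. So for every bounded $h$,

$$R_k(h)=d_k^2(Th^*,Th)=d_k^2(h^*,h). \tag{7}$$

Define

$$\Phi=\sup_h\{R_k(h)-U_n(h)\}-\{R_k(\tilde h)-U_n(\tilde h)\}.$$

The definition of $\hat h_n$ gives $U_n(\hat h_n)\le U_n(\tilde h)+\lambda M_\lambda$, and therefore

$$R_k(\hat h_n)\le R_k(\tilde h)+\lambda M_\lambda+\Phi .$$

Since $U_n(\tilde h)$ is unbiased, Lemma 4 bounds $\mathbb E\Phi$. Each observation occurs in a fraction $2/n$ of the terms of $U_n(h)$, and each term lies in $[-4B,4B]$. Changing one observation thus changes every $U_n(h)$ by at most $16B/n$, and changes $\Phi$ by at most $32B/n$. McDiarmid's inequality gives

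$$\Phi\le\mathbb E\Phi+16B\sqrt{(2/n)\log(1/\delta)}$$

with probability at least $1-\delta$. This proves (3).

The remaining bounds follow from $0\le\rho_m\le\mathcal R_m(\mathcal F')$ and $64/(n-1)\le128/n\le(200\log2)/n$. ∎

### A.2 Convergence

**Proof of Theorem 1(b).** Under Assumption 2, the symmetric bilinear form $\langle\cdot,\cdot\rangle_k$ is an inner product on $L^2(P_V)$, so $d_k$ is a metric. Note that $Th^*=TY$ is bounded and so lies in this space.

Every term in the bounds of (a) is now nonnegative. If one of the bounds tends to zero, so does each of its terms. In particular $\rho_{n-1}\to0$, and the right side of (3) tends to zero for every fixed $\delta$. By (7), $d_k^2(Th^*,T\hat h_n)=R_k(\hat h_n)\to0$ in probability. ∎

**Lemma 5.** *Under Assumptions 1 and 2, if $\rho_m\to0$, then every sequence in $\mathcal H$ has a subsequence that converges $P$-almost surely.*

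*Proof.* Let $\kappa=\int|k_v|\,dP_V(v)$. The indicator $g$ of $\{\kappa=0\}$ satisfies $\langle g,g\rangle_k=0$, so $\kappa>0$ almost surely. Put

$$\Delta_m=\sup_{h,h'\in\mathcal H}(P-P_m)\big(\kappa|h-h'|\big)\le\int\sup_{g,g'\in\mathcal F'_v}(P-P_m)|g-g'|\;dP_V(v).$$

The class of differences $g-g'$ has Rademacher complexity $2\mathcal R_m(\mathcal F'_v)$. Symmetrization and contraction therefore give $\mathbb E\Delta_m\le4\rho_m$.

Given $\varepsilon>0$, we can thus fix an $m$ and one sample of size $m$ for which $\Delta_m\le\varepsilon$. The values of each $h$ on this sample form a point of $[-M,M]^m$. So $\mathcal H$ splits into finitely many sets within each of which $P_m(\kappa|h-h'|)\le\varepsilon$, and hence $P(\kappa|h-h'|)\le2\varepsilon$.

This shows that $\mathcal H$ is totally bounded in $L^1(\kappa\,dP)$. Every sequence then has a subsequence converging in that space, and a further subsequence converging almost everywhere for $\kappa\,dP$. Since $\kappa>0$ almost surely, the convergence holds $P$-almost surely. ∎

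**Proof of Theorem 1(c).** Since $R_k(\hat h_n)\to0$ in probability, it is enough to find, for each $\varepsilon>0$, an $\eta>0$ such that

$$h\in\mathcal H,\quad R_k(h)<\eta\quad\Longrightarrow\quad\|Th-Th^*\|_2<\varepsilon .$$

If there is no such $\eta$, choose $h_j\in\mathcal H$ with $R_k(h_j)\to0$ and $\|Th_j-Th^*\|_2\ge\varepsilon$. By Lemma 5, we may assume that $h_j$ converges almost surely to a function $h_\infty(a,w,x)$. Bounded convergence gives $\|h_j-h_\infty\|_2\to0$ and $R_k(h_\infty)=0$. By (7) and Assumption 2, $Th_\infty=Th^*$. But then

$$\|Th_j-Th^*\|_2\le\|h_j-h_\infty\|_2\to0,$$

a contradiction. ∎

**Proof of Corollary 2.** (i) After multiplication by $n/(n-1)$, the penalized V-statistic equals

$$U_n(h)+\frac1{n(n-1)}\sum_if_h(\Xi_i,\Xi_i)+\frac{n\lambda}{n-1}\Lambda[h,\theta_h].$$

The sum of the last two terms lies in $[0,\,(4B+n\lambda M_\lambda)/(n-1)]$. Hence

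$$U_n(\hat h_n)\le U_n(\tilde h)+\lambda M_\lambda+\frac{4B+\lambda M_\lambda}{n-1}.$$

The proof of Theorem 1 used the definition of $\hat h_n$ only through an inequality of this form.

(ii) Repeat the proof of Theorem 1(c) with $\|h-h^*\|_2$ in place of $\|Th-Th^*\|_2$. The equality $Th_\infty=Th^*$ now forces $h_\infty=h^*$ almost surely, which gives the contradiction. ∎

### A.3 The example

**Proof of Proposition 3.** Let $A$ be uniform on $[0,1)$, let $W,X,Z$ be constant, and let $Y=0$ and $h^*=0$. Take $k(a,a')=e^{-(a-a')^2/2}$ and $M=M_k=1$. For a standard normal variable $\omega$,

$$\langle g,g\rangle_k=\mathbb E\Big|\int_0^1g(a)e^{\mathrm i\omega a}\,da\Big|^2,$$

so Assumption 2 follows from uniqueness of Fourier transforms.

Let $s_t(a)\in\{-1,1\}$ encode the $t$-th binary digit of $a$, and put $p=\lceil3\log_2n\rceil$. For $J\subseteq\{1,\dots,p\}$, let $w_J=\prod_{t\in J}s_t$ be the corresponding Walsh function. Set

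$$\mathcal H_n=\{0\}\cup\{\pm w_J:J\subseteq\{1,\dots,p\}\}.$$

These classes are nested and symmetric, they contain $h^*$, and $|\mathcal H_n|\le4n^3+1$.

By Massart's lemma [13, Lemma 26.8], a class of $N$ functions bounded by one has $\mathcal R_m\le\sqrt{2\log(N)/m}$. The kernel is 1-Lipschitz in each argument, so rounding $v$ down to a multiple of $1/n$ gives

$$\mathcal R_m(\mathcal F')\le\frac1n+\sqrt{\frac{2\log(n|\mathcal H_n|)}{m}}.$$

This tends to zero for $m\in\{n-1,n\}$. Since $R_k(\tilde h)=0$ and $\lambda=0$, every bound in Theorem 1(a) tends to zero.

With probability at least $1-\binom n2 2^{-p}\ge1-1/(2n)$, no two observations share their first $p$ digits. On this event, for all $i\ne j$,

$$\sum_Jw_J(A_i)w_J(A_j)=\prod_{t=1}^p\big(1+s_t(A_i)s_t(A_j)\big)=0,$$

and so $\sum_JU_n(w_J)=0$. Since $U_n(w_\emptyset)>0$, some $w_J$ has $U_n(w_J)<0=U_n(0)$. Thus $\hat h_n\ne0$, which means $|\hat h_n|\equiv1$. As $T$ is the identity on functions of $A$, we get $\|T\hat h_n-Th^*\|_2=1$. ∎
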